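# Nowhere Semicontinuous Efficient Solution Maps of Parametric Multiobjective Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much stability remains in a parametric multiobjective optimal control problem with equimeasurable controls when no strict convexity is assumed. First, we construct a problem with two objectives, polynomial data and uniformly Lipschitz controls whose efficient solution map is neither upper nor lower semicontinuous at any parameter. Next, for compact problems with continuous data, we show that the possible sets of constant parameters at which this map is lower semicontinuous are exactly the coanalytic subsets of $[0,1]$. Each is realized by polynomial data with three objectives, or with two objectives and one endpoint constraint. For linear problems with parameters in $\mathcal L^q$, $q<\infty$, we find the least number of objectives that permits failure at every parameter: two for lower semicontinuity and three for upper semicontinuity. As consequences, a lower semicontinuity theorem of Anh, Tai and Tam needs a stronger hypothesis, and no locally uniform estimate for approximate solutions characterizes lower semicontinuity of efficient solutions.

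**Keywords** Multiobjective optimal control · Stability analysis · Equimeasurability · Generic continuity · Coanalytic set

**Mathematics Subject Classification** 49K40 · 90C29 · 90C31 · 54H05

## 1 Introduction

The stability of efficient solutions has been studied since the early work on multicriteria optimization, see e.g. [12, 13]. For nonlinear optimal control, Anh, Tai and Tam [1] recently gave an approach that needs no differentiability. They obtain compactness from equimeasurability of the control set. They then derive upper semicontinuity of the efficient solution map from a strict convexity-like condition, and lower semicontinuity from this condition together with arcwise connectedness of level sets. For problems without these properties, they propose an estimate for approximate solutions, modelled on the scalar conditions of Zhao [16] and Kien [10]. This raises two questions. What remains true without strictness? Can an estimate of this type describe exactly when lower semicontinuity holds?

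Let us recall what is known. For compact scalar problems, Fort's theorem [7] gives continuity at a residual set of parameters. Yu [15] proved a generic result of the same kind for weakly efficient solutions, and Xiang and Zhou [14] studied essential efficient solutions when all continuous perturbations of the objective are allowed. Daniilidis and Pang [6] proved that closed-valued semialgebraic maps are continuous outside a set of lower dimension. Applied to the closure of the efficient set, this shows that a polynomial program on a compact semialgebraic set, with one real parameter, loses lower semicontinuity at only finitely many values.

In the other direction, Łojasiewicz and Sussmann [11] found reachable sets and optimal cost functions that are not subanalytic. Bolte et al. [3] realized very irregular functions as value functions of smooth bilevel problems. Gregoriades [8] showed that an abstract set-valued map with Borel graph can have a non-Borel set of continuity points, and he also considered lower semicontinuity, under the name strong continuity. We know of no earlier compact continuous problem whose efficient solution map is nowhere semicontinuous, and of no description of the possible sets of lower semicontinuity of such maps.

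In this paper we answer both questions. Without strictness there need not be a single point of upper or lower semicontinuity, even for two polynomial objectives and constant parameters (Theorem 4.2). The set of constant parameters at which lower semicontinuity holds is coanalytic, and it is subject to no other restriction, even for three polynomial objectives with a fixed Pareto front (Theorem 4.3). Convexity does not restore generic stability. For parameters in $\mathcal L^q$ with $q<\infty$, we give linear examples with controls of bounded variation and prove that their numbers of objectives are the least possible (Theorem 5.1). Finally, we show that the estimation hypothesis of [1] is not sufficient as stated, and that no locally uniform replacement is both necessary and sufficient (Corollaries 5.1 and 5.2).

## 2 Preliminaries

Let $1\le p<\infty$ and $1\le q\le\infty$. The parameter space is the complete metric space
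$$\Lambda:=\{\lambda\in\mathcal L^q([0,1],\mathbb R):0\le\lambda\le1\text{ a.e.}\},$$
and we identify $[0,1]$ with the set of constant parameters. Following [1], we consider
$$(\mathcal P(\lambda)):\quad\min\int_0^1\varphi(t,x,u,\lambda)\,dt\quad\text{subject to}\quad \dot x=\psi(t,x,u,\lambda),\ \ x(0)=x^0,\ \ u\in\mathcal U .$$
Here $\varphi$ takes values in $\mathbb R^m$, and $\mathcal U$ is a nonempty closed subset of $\mathcal L^p([0,1],\mathbb R^l)$. The controls take values in a closed set $\Xi$, and their trajectories stay in a closed set $\Theta$ with $x^0\in\operatorname{int}\Theta$.

We write $x_{u,\lambda}\in\mathcal C([0,1],\mathbb R^n)$ for the trajectory and $J(u,\lambda)$ for the objective vector. Vector inequalities are componentwise. A vector $a$ *dominates* $a'$ if $a\le a'$ and $a\ne a'$, and controls are compared through their values. Let $E(\lambda)$ be the set of undominated controls, and put
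$$\operatorname{Eff}(\lambda):=\{(x_{u,\lambda},u):u\in E(\lambda)\},\qquad\operatorname{Min}(\lambda):=J(E(\lambda),\lambda).$$

A set-valued map $S$ is *upper semicontinuous* (usc) at $\lambda$ if each open set containing $S(\lambda)$ contains $S(\lambda')$ for all $\lambda'$ near $\lambda$. It is *lower semicontinuous* (lsc) at $\lambda$ if each open set meeting $S(\lambda)$ meets $S(\lambda')$ for all $\lambda'$ near $\lambda$.

In this notation, the first six hypotheses of [1] are the following.

- $(\mathcal H1)$ $\varphi$ is measurable in $t$ and, for a.e. $t$, uniformly continuous on $\Theta\times\Xi\times[0,1]$.
- $(\mathcal H2)$ $\psi$ is measurable in $t$ and, for a.e. $t$ and each state in $\Theta$, uniformly continuous on $\Xi\times[0,1]$.
- $(\mathcal H3)$ $\psi$ is Lipschitz in the state on $\Theta$, with a constant that depends only on $t$ and is integrable.
- $(\mathcal H4)$ $\Xi$ is bounded and $\mathcal U$ is equimeasurable.
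- $(\mathcal H5)$ For each $\lambda$ and distinct $u,v\in\mathcal U$, there are $w\in\mathcal U$ and $\tau\in[0,1]$ with $J(w,\lambda)<\tau J(u,\lambda)+(1-\tau)J(v,\lambda)$.
- $(\mathcal H6)$ $\mathcal U$ and all level sets $\{u:J(u,\lambda)\le\vartheta\}$ are arcwise connected.

Equimeasurability means that the controls are uniformly approximable in measure by step functions with a bounded number of jumps. Equicontinuous sets and sets of uniformly bounded variation have this property [1, Sect. 2].

**Definition 2.1** The problem is *regular* if $(\mathcal H1)$–$(\mathcal H4)$ hold, $\mathcal U$ is compact, and $x_{u,\lambda}$ and $J(u,\lambda)$ are continuous on $\mathcal U\times\Lambda$.

In [1, Sect. 3], compactness and continuity are derived from $(\mathcal H1)$–$(\mathcal H4)$. We check them directly in our examples. For a regular problem, continuity of $x_{u,\lambda}$ shows that $\operatorname{Eff}$ is lsc at $\lambda$ if and only if $E$ is.

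**Definition 2.2** A continuous function $\chi:\mathcal U\to\mathbb R$ *marks* a set $A\subset\Lambda$ if
$$A=\{\lambda:\chi(u)>0\text{ for some }u\in E(\lambda)\}.$$
It marks $A$ *uniformly* if, in addition, it takes the value $1$ on $E(\lambda)$ for every $\lambda\in A$.

**Lemma 2.1** *If $\chi$ marks $A$, then $\operatorname{Eff}$ is not lsc at any point of $A\setminus\operatorname{int}A$. If $\chi$ marks $A$ uniformly, then $\operatorname{Eff}$ is not usc at any point of $\operatorname{cl}A\setminus A$.*

*Proof* The open set $\{(x,u):\chi(u)>0\}$ meets $\operatorname{Eff}(\lambda)$ exactly when $\lambda\in A$. In the uniform case, the open set $\{(x,u):\chi(u)<1/2\}$ contains $\operatorname{Eff}(\lambda)$ exactly when $\lambda\notin A$. □

**Lemma 2.2** *The mean $\theta(\lambda):=\int_0^1\lambda\,dt$ is a continuous open map of $\Lambda$ onto $[0,1]$. In particular, preimages of dense sets are dense.*

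*Proof* Continuity and surjectivity are clear. Let $0<\delta<1$. The parameters $(1-\tau)\lambda$ and $(1-\tau)\lambda+\tau$, with $0\le\tau\le\delta$, lie within distance $\delta$ of $\lambda$. Their means fill a neighborhood of $\theta(\lambda)$ in $[0,1]$. □

A subset of $[0,1]$ is *analytic* if it is empty or a continuous image of the Baire space $\mathbb N^{\mathbb N}$. It is *coanalytic* if its complement is analytic. We use the following standard facts.

**Lemma 2.3** (see [9, Sects. 7 and 14])

*(a) Borel subsets of $[0,1]$ are analytic, and so are projections of Borel subsets of $[0,1]\times Z$ for a Polish space $Z$. Countable unions and intersections of analytic sets are analytic. Some coanalytic sets are not Borel.*

*(b) A nonempty zero-dimensional Polish space whose compact subsets have empty interior is homeomorphic to $\mathbb N^{\mathbb N}$. This applies to $[0,1]\setminus\mathbb Q$, and to the Cantor set with a countable dense subset removed.*

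## 3 Properties of Polynomial Objective Maps

This section provides the tools for our nonlinear examples. Let $\mathrm{Lip}_l$ be the set of all $u:[0,1]\to[-1,1]^l$ with $1$-Lipschitz components.

**Definition 3.1** The problem is *polynomial* if $\mathcal U=\mathrm{Lip}_l$, $x^0=0$, the maps $\varphi,\psi$ are polynomials, and each $\psi_i$ involves only states of index less than $i$. In a polynomial problem *with an endpoint constraint*, $\mathcal U$ is instead a nonempty subset of $\mathrm{Lip}_l$ given by one polynomial equation in the terminal values of states that do not depend on $\lambda$.

Problems of both kinds are regular. Indeed, by induction on $i$, all trajectories exist on $[0,1]$ and lie in one ball $\Theta$. Polynomials are Lipschitz on bounded sets, which gives $(\mathcal H1)$–$(\mathcal H3)$ and, by Gronwall's lemma, the required continuity. The set $\mathcal U$ is closed, bounded and equicontinuous, hence compact and equimeasurable.

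Put $\hat u(t):=\int_0^tu$. Let $\mathcal A$ be the real algebra generated by the functionals
$$(u,\lambda)\mapsto\int_0^1g\bigl(t,u(t),\hat u(t),\lambda(t)\bigr)\,dt,\qquad g\text{ a polynomial}.$$
It contains $\theta$. By expanding $g$, we see that such an integral also belongs to $\mathcal A$ when the coefficients of $g$ belong to $\mathcal A$.

**Lemma 3.1** *Every element of $\mathcal A^m$ is the objective map $J$ of a polynomial problem.*

*Proof* Write the element as $\Pi(\int g_1,\dots,\int g_k)$ for a polynomial map $\Pi$. Take as states $\hat u$ and $X_1,\dots,X_k$, where $\dot X_j=g_j$ and $X_j(0)=0$. The integrand $\varphi:=\Pi(0)+\sum_j\partial_j\Pi(X)g_j$ has integral $\Pi(X(1))$. □

In the same way, a solvable equation $P=0$ is an endpoint constraint when $P\in\mathcal A$ is built without $\lambda$.

We use two conventions. A *complex control* is a pair of components of $u$, regarded as real and imaginary parts. A *scalar variable* is the functional $\frac12(1+\int_0^1u_i)$ of a component reserved for this purpose. Scalar variables belong to $\mathcal A$ and can be given arbitrary independent values in $[0,1]$.

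Our first functional detects rational numbers by the resonance of two oscillators. Let $y_1,y_2$ be complex controls and let $\sigma,b$ be scalar variables. For $s\in[0,1]$, put $\omega_1:=1$, $\omega_2:=1+s$ and
$$R(s):=\sum_{j=1}^2\left(\int_0^1|\sigma y_j(t)-b-\mathrm i\omega_j\hat y_j(t)|^2\,dt+|\hat y_j(1)|^2\right).\tag{1}$$
This is a polynomial in $s$ with coefficients in $\mathcal A$. Multiplying $(y_1,y_2,b)$ by $\tau\in[0,1]$ is admissible and multiplies $R(s)$ by $\tau^2$.

**Lemma 3.2** *The maximum $\beta(s):=\max\{b:R(s)=0\}$ exists, and $\beta(s)>0$ if and only if $s$ is rational.*

*Proof* The zero set of $R(s)$ is compact and contains the controls with $y_1=y_2=0$ and $b=0$. Hence the maximum exists.

Suppose that $R(s)=0$ and $b>0$. Then $\sigma y_j=b+\mathrm i\omega_j\hat y_j$. Evaluating at $t=0$ gives $\sigma>0$, and therefore $y_j(t)=(b/\sigma)e^{\mathrm i\omega_jt/\sigma}$. The condition $\hat y_j(1)=0$ gives $\omega_j/\sigma\in2\pi\mathbb Z$ for $j=1,2$. Thus $s$ is rational.

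Conversely, let $s=k/n$ with integers $k\ge0$ and $n\ge1$. Take
$$\sigma=\frac1{2\pi n},\qquad b=\frac{\sigma}{4\pi n},\qquad y_j(t)=\frac{e^{2\pi\mathrm in\omega_jt}}{4\pi n}.$$
These controls are admissible because $\omega_j\le2$, and they give $R(s)=0$. □

Our second functional detects a prescribed closed set. We store a sequence in real constants and read it with a rapidly oscillating solution of a differential equation. This idea comes from work on universal differential equations by Boshernitzan [4] and by Bournez and Pouly [5]. We prove the version needed here.

**Lemma 3.3** *For every closed $F\subset[0,1]^2$ there is a nonnegative functional $P_F(z;v)$ of $z\in[0,1]^2$ and $v\in\mathrm{Lip}_8$ such that*
$$z\in F\iff P_F(z;v)=0\ \text{ for some }v\in\mathrm{Lip}_8 .$$
*It is a polynomial in $z$ whose coefficients belong to $\mathcal A$ and are built without $\lambda$.*

*Proof* ⋄ *A sequence describing $F$.* For each $k\ge0$, list the centers of the $4^k$ dyadic squares of side $2^{-k}$, three times each, as $a_n$ with $4^k\le n<4^{k+1}$. Put $z_n:=a_n$ if $d(a_n,F)>9/\sqrt n$, and $z_n:=(20,20)$ otherwise, where $d(\cdot,\emptyset)=\infty$. In both cases,
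$$d(z_n,F)>9/\sqrt n.\tag{2}$$

Let $z\in[0,1]^2\setminus F$. Choose $k$ with $d(z,F)>10\cdot2^{-k}$, and choose $n\in[4^k,4^{k+1})$ with $|z-a_n|<2^{-k}$. Then $d(a_n,F)>9\cdot2^{-k}\ge9/\sqrt n$, so $z_n=a_n$ and
$$|z-z_n|<2/\sqrt n.\tag{3}$$

⋄ *An inequality describing $F$.* Put $T(\tau):=e^{10\tau^2}$. For $j=1,2$, choose $d_{j1},d_{j2},\ldots\in[0,2\pi)$ successively so that
$$20\cos\Bigl(T(n)\sum_{k\le n}d_{jk}/T(k)\Bigr)$$
is the $j$th coordinate of $z_n$. Define
$$c_j:=\sum_{k\ge1}\frac{d_{jk}}{T(k)}\in[0,1),\qquad\zeta(\tau):=20\bigl(\cos(c_1T(\tau)),\cos(c_2T(\tau))\bigr).$$
Then
$$|\zeta(n)-z_n|\le40\sqrt2\,\pi\sum_{k>n}\frac{T(n)}{T(k)}\le200e^{-20n-10}<\frac1{\sqrt n}.\tag{4}$$
We claim that, for $z\in[0,1]^2$,
$$z\in F\iff\Phi(\tau,z):=|z-\zeta(\tau)|^2+T(\tau)^6\sin^2(\pi\tau)-\frac{16}{\tau}\ge0\quad\text{for all }\tau\ge1.\tag{5}$$

If $z\notin F$, then (3) and (4) give $\Phi(n,z)<9/n-16/n<0$ for some $n$.

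Conversely, suppose that $\Phi(\tau,z)<0$, and let $n\ge1$ be an integer nearest to $\tau$. Since $|\sin\pi\tau|\ge2|\tau-n|$, we have $|\tau-n|<2T(\tau)^{-3}$. In particular, $n\le\sqrt2\,\tau$. Hence $T'\le20\sqrt2\,\tau T(\tau)^2$ between $\tau$ and $n$, and
$$|\zeta(\tau)-\zeta(n)|\le20\sqrt2\,|T(\tau)-T(n)|\le1600\,\tau e^{-10\tau^2}<1/\sqrt\tau .$$
We also have $|z-\zeta(\tau)|<4/\sqrt\tau$. Together with (4), this gives
$$|z-z_n|<5/\sqrt\tau+1/\sqrt n<9/\sqrt n.$$
By (2), $z\notin F$. This proves (5).

⋄ *The functional.* For $0<t\le1$, put
$$f_0(t):=e^{-10/t^2},\qquad f_j:=f_0^3e^{\mathrm ic_j/f_0}\ \ (j=1,2),\qquad f_3(t):=f_0(t)e^{\mathrm i\pi/t}.$$
These functions and their first two derivatives are $O(t^{-6}f_0(t))$. Thus $f=(f_0,\dots,f_3)$ extends to a $\mathcal C^2$ map on $[0,1]$ with $f(0)=0$. It solves
$$t^3\dot g_0=20g_0,\qquad t^3g_0\dot g_j=20(3g_0-\mathrm ic_j)g_j\ \ (j=1,2),\qquad t^3\dot g_3=(20-\mathrm i\pi t)g_3.\tag{6}$$
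It is the only solution with $g(1)=f(1)$. Indeed, the first equation gives $g_0=f_0$, and the others are then nonsingular linear equations on $(0,1]$.

Consider the polynomial
$$h(t,z,g):=g_0^2\,\bigl|g_0^3z-20(\operatorname{Re}g_1,\operatorname{Re}g_2)\bigr|^2+(\operatorname{Im}g_3)^2-16tg_0^8 .$$
It satisfies $h(t,z,f(t))=f_0(t)^8\,\Phi(1/t,z)$ for $t>0$. Choose $M>0$ so large that the real components of $\dot f/M$ and the functions $h(\cdot,z,f(\cdot))/M$, $z\in[0,1]^2$, all belong to $\mathrm{Lip}_1$.

Let $v_0,v_4$ be real controls and $v_1,v_2,v_3$ complex controls. Substitute $g:=M(\hat v_0,\dots,\hat v_3)$, so that $\dot g=M(v_0,\dots,v_3)$. Define $P_F(z;v)$ as the sum of the squared $\mathcal L^2$ norms of the four residuals in (6), plus
$$|g(1)-f(1)|^2+\int_0^1\bigl(h(t,z,g(t))-M(1+v_4(t))\bigr)^2dt .$$

If $P_F(z;v)=0$, then $g=f$ and $h=M(1+v_4)\ge0$, so $z\in F$ by (5). If $z\in F$, then the controls $v_j=\dot f_j/M$ for $j\le3$ and $v_4=h(\cdot,z,f(\cdot))/M-1$ are admissible and give $P_F(z;v)=0$. □

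## 4 Sets of Semicontinuity of Efficient Solution Maps of $(\mathcal P)$

We begin with two cases in which some stability survives without $(\mathcal H5)$. They give lower bounds on the number of objectives in our examples. Part (a) is classical.

**Theorem 4.1** *Assume that the problem is regular.*

*(a) If $m=1$, then $\operatorname{Eff}$ is usc on $\Lambda$ and lsc at every point of a residual subset of $\Lambda$.*

*(b) If $m=2$, $\mathcal U$ is convex, and both objectives $J_i(\cdot,\lambda)$ are convex for every $\lambda$, then $\operatorname{Eff}$ is usc at every point of a residual subset of $\Lambda$.*

*Proof* (a) By Berge's maximum theorem [2], $\operatorname{Eff}$ is usc with nonempty compact values. By Fort's theorem [7], such a map from a complete metric space to a metric space is lsc on a residual set.

(b) For $\{i,j\}=\{1,2\}$, put
$$\eta_i(\lambda):=\min\{J_i(u,\lambda):u\text{ minimizes }J_j(\cdot,\lambda)\}.$$
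Since $\mathcal U$ is compact and limits of minimizers are minimizers, $\eta_i$ is a lower semicontinuous real function. Hence $\eta=(\eta_1,\eta_2)$ is continuous at every point of a residual set.

Call $u$ weakly efficient if no $v$ satisfies $J(v,\lambda)<J(u,\lambda)$. We claim that
$$E(\lambda)=\{u:u\text{ is weakly efficient and }J(u,\lambda)\le\eta(\lambda)\}.\tag{7}$$
If $J_i(u,\lambda)>\eta_i(\lambda)$, then $u$ is dominated by a control attaining $\eta_i(\lambda)$. This proves one inclusion.

Suppose that $u$ belongs to the right-hand side and is dominated by $v$. For some labelling of the indices,
$$J_j(v,\lambda)=J_j(u,\lambda),\qquad J_i(v,\lambda)<J_i(u,\lambda)\le\eta_i(\lambda).$$
Thus $v$ does not minimize $J_j(\cdot,\lambda)$. By convexity, a short step from $v$ towards a minimizer of $J_j(\cdot,\lambda)$ gives a control strictly better than $u$ in both objectives. This contradiction proves (7).

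Weak efficiency is preserved under limits in $(u,\lambda)$. So if $\eta$ is continuous at $\lambda$, $\lambda_k\to\lambda$ and $u_k\in E(\lambda_k)$, then (7) shows that every cluster point of $\{u_k\}$ lies in $E(\lambda)$. Compactness of $\mathcal U$ and continuity of $x_{u,\lambda}$ now give upper semicontinuity at $\lambda$. □

We next show that without convexity two objectives are enough to destroy both properties at every parameter.

**Theorem 4.2** *There is a polynomial problem with $m=2$ whose efficient solution map is neither usc nor lsc at any point of $\Lambda$. The same holds for the restriction of this map to the constant parameters.*

*Proof* Let $R:=R(\theta(\lambda))$ be given by (1), and let $r,\kappa$ be two further scalar variables. Define
$$J^A:=\bigl(-1-(1-r)b,\ (1-r)R\bigr),\qquad J^B:=\bigl((1+r)R,\ -b\bigr),$$
$$J:=\kappa J^A+(1-\kappa)J^B+M\kappa(1-\kappa)(1,1),$$
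where $M>2\sup|J^A-J^B|$, the supremum being taken over all controls and parameters. By Lemma 3.1, $J$ is the objective map of a polynomial problem.

If $0<\kappa\le\frac12$, then
$$J-J^B=\kappa\bigl(J^A-J^B+M(1-\kappa)(1,1)\bigr)>0.$$
Similarly, $J>J^A$ if $\frac12\le\kappa<1$. It therefore suffices to compare controls of *type A* ($\kappa=1$) and *type B* ($\kappa=0$). Values of type A lie in $(-\infty,-1]\times[0,\infty)$, and values of type B lie in $[0,\infty)\times(-\infty,0]$.

*Case 1: $\theta(\lambda)$ is irrational.* By Lemma 3.2, $R=0$ implies $b=0$.

A control of type A with $r=1$ has value $(-1,0)$. A control dominating it would have type A and satisfy $(1-r)R=0$ and $(1-r)b>0$, which is impossible. Hence it is efficient.

Now consider a control of type B with $r>0$. If $R>0$, it is improved by putting $r=0$. If $R=0$, its value $(0,0)$ is dominated by $(-1,0)$.

Thus $\kappa r$ takes the value $1$ on $E(\lambda)$, while $(1-\kappa)r$ vanishes on $E(\lambda)$.

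*Case 2: $\theta(\lambda)$ is rational.* Put $\beta:=\beta(\theta(\lambda))>0$.

A control of type B with $R=0$, $b=\beta$ and $r=1$ has value $(0,-\beta)$. A control dominating it would have type B and satisfy $R=0$ and $b>\beta$, which is impossible. Hence it is efficient.

Now consider a control of type A with $r>0$, and put $\tau:=1-r<1$. Its value is $(-1-\tau b,\tau R)$. If $\tau R>0$, put $r=0$ and multiply $(y_1,y_2,b)$ by $\tau$. This gives the dominating value $(-1-\tau b,\tau^2R)$. If $\tau R=0$, then $\tau=0$ or $b\le\beta$, so $\tau b<\beta$. The control is then dominated by the attainable value $(-1-\beta,0)$.

Thus $(1-\kappa)r$ takes the value $1$ on $E(\lambda)$, while $\kappa r$ vanishes on $E(\lambda)$.

We have shown that $(1-\kappa)r$ uniformly marks $\theta^{-1}(\mathbb Q)$, and that $\kappa r$ uniformly marks its complement. Both sets are dense by Lemma 2.2, and both meet the constants in dense sets. Lemma 2.1, whose proof also applies to the restricted map, gives the conclusion. □

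We are now in a position to describe all possible sets of lower semicontinuity among the constant parameters. In the next theorem, semicontinuity refers to arbitrary perturbations in $\Lambda$.

**Theorem 4.3** *For $C\subset[0,1]$, the following statements are equivalent.*

*(a) $C$ is coanalytic.*

*(b) For some regular problem, $C$ is the set of constant parameters at which $\operatorname{Eff}$ is lsc.*

*(c) For some polynomial problem with $m=3$, the set $\operatorname{Min}(\lambda)$ does not depend on $\lambda$, and $\operatorname{Eff}$ is lsc at $\lambda\in\Lambda$ if and only if $\theta(\lambda)\in C$.*

*(d) The conclusions of (c) hold for some polynomial problem with $m=2$ and an endpoint constraint.*

*Proof* Each of (c) and (d) implies (b).

⋄ *(b) implies (a).* The set of triples $(s,u,v)\in[0,1]\times\mathcal U\times\mathcal U$ such that $J(v,s)$ dominates $J(u,s)$ is the intersection of a closed set and an open set. It is therefore $\sigma$-compact, and so is its projection to the first two coordinates. Consequently, $\{(s,u):u\in E(s)\}$ is Borel.

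Let $\{O_k\}$ be a countable base of $\mathcal U$, and put
$$A_k:=\{\lambda\in\Lambda:E(\lambda)\cap O_k\neq\emptyset\}.$$
Lower semicontinuity fails exactly on $\bigcup_k(A_k\setminus\operatorname{int}A_k)$. The set $A_k\cap[0,1]$ is analytic by Lemma 2.3(a), and $(\operatorname{int}A_k)\cap[0,1]$ is open in $[0,1]$. Hence $[0,1]\setminus C$ is analytic.

⋄ *Two auxiliary problems.* To prove (c) and (d), we first construct a problem with a parameter-independent objective $J^0\in\mathcal A^m$, together with functionals $s,b\in\mathcal A$ taking values in $[0,1]$, such that
$$G:=\{s(u):u\text{ is efficient for }J^0,\ b(u)=0\}$$
is homeomorphic to $\mathbb N^{\mathbb N}$.

For (c), let $s$ be a scalar variable, use the variables of (1), and put
$$J^0:=(R(s)+s,\ R(s)-s,\ -b).$$
A control with $b=0$ and $R(s)>0$ is improved by putting $y_1=y_2=0$. A control with $b=0$ and $R(s)=0$ has value $(s,-s,0)$. By adding the first two objectives, we see that the controls dominating it are exactly those with the same $s$, zero residual and $b>0$. Lemma 3.2 gives $G=[0,1]\setminus\mathbb Q$.

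For (d), let $\gamma$ be the Cantor function and let $Y$ be the graph of $1-\gamma$. Take scalar variables $s,s'$, impose the endpoint constraint $P_Y((s,s');v)=0$, and put $J^0:=(s,s')$ and $b:=0$. By Lemma 3.3, the set of values is $Y$. The point $(s,1-\gamma(s))$ is dominated exactly when $\gamma(\tilde s)=\gamma(s)$ for some $\tilde s<s$. Thus $G$ is the Cantor set without the right endpoints of its gaps.

In both cases $G$ is homeomorphic to $\mathbb N^{\mathbb N}$ by Lemma 2.3(b).

⋄ *(a) implies (c) and (d).* Let $N_1$ and $N_2$ be the sets of rational and of irrational points of $[0,1]\setminus C$, respectively. Both are analytic and have empty interior.

If $N_j=\emptyset$, put $F_j:=\emptyset$. Otherwise, choose a continuous surjection $\pi_j:G\to N_j$, and let $F_j$ be the closure of $\{(\pi_j(s),s):s\in G\}$ in $[0,1]^2$. For $s\in G$, continuity shows that $(a,s)\in F_j$ if and only if $a=\pi_j(s)$. In either case,
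$$a\in N_j\iff(a,s)\in F_j\text{ for some }s\in G.\tag{8}$$

Add to the auxiliary problem new scalar variables $r_1,r_2$ and new controls $v^1,v^2\in\mathrm{Lip}_8$. Define
$$\Delta:=\sum_{j=1}^2r_j\Bigl(P_{F_j}\bigl((\theta(\lambda),s);v^j\bigr)+b\Bigr),\qquad J:=J^0+\Delta\cdot(1,\dots,1).$$
By Lemma 3.1, this is a problem of the required kind. We have $\Delta\ge0$, and the choice $r_1=r_2=0$ always gives $\Delta=0$. Hence a control is efficient if and only if its original components are efficient for $J^0$ and $\Delta=0$. In particular, $\operatorname{Min}(\lambda)$ does not depend on $\lambda$.

If an efficient control has $r_j>0$, then $b=0$, so $s\in G$. Lemma 3.3 also gives $(\theta(\lambda),s)\in F_j$, and therefore $\theta(\lambda)\in N_j$ by (8). Conversely, if $\theta(\lambda)\in N_j$, then (8) and Lemma 3.3 provide an efficient control with $r_j=1$ and $r_{3-j}=0$. Thus $r_j$ marks $\theta^{-1}(N_j)$. This set has empty interior by Lemma 2.2. By Lemma 2.1, $\operatorname{Eff}$ is not lsc at any $\lambda$ with $\theta(\lambda)\notin C$.

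Finally, let $\theta(\lambda)\in C$. Every control in $E(\lambda)$ then has $r_1=r_2=0$, so it belongs to $E(\lambda')$ for every $\lambda'\in\Lambda$. Hence $\operatorname{Eff}$ is lsc at $\lambda$. □

**Remark 4.1** The dimensions and degrees in (c) and (d) are bounded independently of $C$. Only the coefficients change with $C$. The construction in (c) uses $25$ control components.

## 5 Applications

### 5.1 Linear Dosing Model

Call a problem *linear* if $\mathcal U$ is convex and $\varphi,\psi$ are affine in $(x,u)$. Then $J(\cdot,\lambda)$ is affine. Hence $(\mathcal H6)$ holds, and the inequality of $(\mathcal H5)$ becomes an equality along every segment. We apply Lemma 2.1 and Theorem 4.1 to this class.

For $f\in\mathcal L^1([0,1],\mathbb R)$, let $V(f)$ be half the essential total variation of the extension of $f$ by zero to $\mathbb R$. The functional $V$ is subadditive, positively homogeneous and lower semicontinuous in $\mathcal L^1$. It satisfies $V(\mathbf 1_I)=1$ for every nondegenerate interval $I$, and $f\le V(f)$ a.e. for $f\ge0$.

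In the model, the controls $u_i\ge0$ are delivery rates, and the state is the accumulated dose: $\dot x=u$, $x(0)=0$. The parameter $\lambda(t)$ is a unit cost, and the channels share switching budgets measured by $V$. The first version is
$$\min\Bigl(\int_0^1\lambda(u_1+u_3),\ -\int_0^1u_1\Bigr)\quad\text{subject to}\quad V(u_1)+V(u_2)\le1,\quad V(u_3)\le1.\tag{9}$$
The second version is
$$\min\Bigl(\int_0^1\lambda(u_1+u_3+2u_4),\ -\int_0^1(u_1+u_3+u_4),\ -\int_0^1u_5\Bigr)\tag{10}$$
subject to
$$V(u_1)+V(u_2)\le1,\qquad V(u_3)+V(u_4)+V(u_5)\le1,\qquad V(u_3)+V(u_6)\le1.$$

Both control sets are convex, closed, uniformly bounded and of uniformly bounded variation. They are therefore equimeasurable, and they are compact in $\mathcal L^p$ by Helly's selection theorem. The states and objectives are Lipschitz in $(u,\lambda)$ for the $\mathcal L^1$ norms. Thus both problems are regular and linear.

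**Theorem 5.1** *Let $q<\infty$.*

*(a) The efficient solution map of (9) is not lsc at any point of $\Lambda$.*

*(b) The efficient solution map of (10) is neither usc nor lsc at any point of $\Lambda$.*

*Among regular linear problems, the least number of objectives for which $\operatorname{Eff}$ can be nowhere lsc is two, and the least number for which it can be nowhere usc is three.*

*Proof* Let $D$ be the set of parameters that vanish a.e. on some nondegenerate interval. For $\lambda\in D$, denote such an interval by $I$. Since $q<\infty$, the approximations $\lambda\mathbf 1_{[1/k,1]}$ and $\max\{\lambda,1/k\}$ show that both $D$ and $\Lambda\setminus D$ are dense.

A nonnegative function of bounded variation that is not a.e. zero is bounded below by a positive constant on some interval. Hence
$$\lambda\notin D,\quad f\ge0,\quad V(f)<\infty,\quad\int_0^1\lambda f=0\quad\Longrightarrow\quad f=0.\tag{11}$$
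In both problems, a lexicographic minimizer of $J(\cdot,\lambda)$ exists by compactness. It is efficient and has $J_1=0$.

⋄ *In both problems, $\int_0^1u_2$ uniformly marks $\Lambda\setminus D$.* Let $\lambda\in D$ and $u_2\ne0$. Replacing $(u_1,u_2)$ by $(u_1+V(u_2)\mathbf 1_I,0)$ is feasible, lowers $J_2$, and leaves the other objectives unchanged. So efficient controls have $u_2=0$.

Let $\lambda\notin D$. By (11), $J_1\le0$ implies $J_1=J_2=0$. In (10) we also have $J_3\ge-1$. Therefore the constant controls $(0,1,0)$ in (9) and $(0,1,0,0,1,0)$ in (10) are efficient.

⋄ *In (9), $\int_0^1u_3$ marks $D$.* If $\lambda\notin D$ and $u_3\ne0$, then putting $u_3=0$ lowers $J_1$ by (11) and leaves $J_2$ unchanged. If $\lambda\in D$, take a lexicographic minimizer and replace $u_3$ by $\mathbf 1_I$. Its value does not change, so it remains efficient.

⋄ *In (10), $\int_0^1(u_6-u_5)$ uniformly marks $D$.* Let $\lambda\notin D$ and $u\in E(\lambda)$. Replacing $(u_3,u_4,u_6)$ by $(u_3+u_4,0,0)$ is feasible, lowers $J_1$ by $\int_0^1\lambda u_4$, and preserves $J_2$ and $J_3$. Hence $u_4=0$ by (11). It is then feasible to replace $u_5$ by the constant $1-V(u_3)$, so efficiency gives
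$$\int_0^1u_5\ge1-V(u_3)\ge V(u_6)\ge\int_0^1u_6 .$$

Now let $\lambda\in D$, and let $u$ be a lexicographic minimizer. Then $u_5=0$, since otherwise replacing $(u_4,u_5)$ by $(u_4+V(u_5)\mathbf 1_I,0)$ would keep $J_1=0$ and lower $J_2$. Next replace $(u_3,u_4,u_6)$ by $(0,u_3+u_4,1)$. The new control is feasible, and it has the same value because $\int_0^1\lambda u_3=0$. It is thus efficient, and it satisfies $\int_0^1(u_6-u_5)=1$.

Statements (a) and (b) now follow from Lemma 2.1. The minimality statements follow from Theorem 4.1, since residual subsets of $\Lambda$ are nonempty. □

**Remark 5.1** Theorem 4.2 of [1] obtains lower semicontinuity from $(\mathcal H5)$ and $(\mathcal H6)$. Theorem 5.1 shows that $(\mathcal H6)$ alone does not guarantee it at even one parameter.

On the other hand, $(\mathcal H5)$ alone suffices for regular problems, by a classical argument (cf. [13]). Given $u\in E(\lambda)$ and $\lambda_k\to\lambda$, compactness provides $u_k\in E(\lambda_k)$ with $J(u_k,\lambda_k)\le J(u,\lambda_k)$. Every cluster point $v$ of $\{u_k\}$ satisfies $J(v,\lambda)\le J(u,\lambda)$. Then $(\mathcal H5)$ and the efficiency of $u$ force $v=u$.

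### 5.2 Estimation Hypotheses

Fix $e\in\operatorname{int}\mathbb R^m_+$. For $\varepsilon\ge0$, let $\widetilde{\operatorname{Eff}}(\lambda,\varepsilon)$ consist of the pairs $(x_{u,\lambda},u)$ such that no vector $J(v,\lambda)+\varepsilon e$, $v\in\mathcal U$, dominates $J(u,\lambda)$. Put
$$\rho(\lambda,\varepsilon):=\sup\{d(w,\operatorname{Eff}(\lambda)):w\in\widetilde{\operatorname{Eff}}(\lambda,\varepsilon)\}.$$
With Definition 4.4 of [1] written out, the key hypothesis of that paper at $\lambda$ reads as follows.

$(\mathcal H7)$ For each sequence $\lambda_k\to\lambda$ there are functions $h_k:\mathbb R_+\to\mathbb R_+$ such that

(i) $h_k(\varepsilon_k)\to0$ for *some* sequence $\varepsilon_k\to0$ in $\mathbb R_+$;

(ii) for every sequence $\varepsilon_k\to0$ in $\mathbb R_+$, one has $\rho(\lambda_k,\varepsilon_k)\le h_k(\varepsilon_k)$ for large $k$.

Theorem 4.3 of [1] states that $(\mathcal H1)$–$(\mathcal H4)$ and $(\mathcal H7)$ imply lower semicontinuity on $\Lambda$.

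**Corollary 5.1** *Every regular problem satisfies $(\mathcal H7)$ on $\Lambda$. Consequently, the hypotheses of [1, Theorem 4.3] can hold while its conclusion fails at every parameter. For $q<\infty$, this remains so if $(\mathcal H6)$ is added.*

*Proof* Take $h_k:=\rho(\lambda_k,\cdot)$, which is finite by compactness. Then (ii) is an equality, and (i) holds with $\varepsilon_k=0$. Now apply Theorems 4.2 and 5.1. □

The gap in [1] is inequality (23), which uses (i) along a sequence other than the one supplied by the hypothesis. The argument there works if (i) is required for *every* null sequence. The hypothesis then becomes
$$\rho(\lambda',\varepsilon)\to0\quad\text{as }(\lambda',\varepsilon)\to(\lambda,0),\tag{12}$$
a locally uniform estimate of the kind used for scalar problems in [10, 16]. Our last result shows that no change in the function $\rho$ turns (12) into a characterization.

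**Corollary 5.2** *There is a polynomial problem with $m=3$ for which the set of points of lower semicontinuity of $\operatorname{Eff}$ is not Borel in $\Lambda$. For this problem, there is no function $\rho:\Lambda\times\mathbb R_+\to[0,\infty]$ such that, for every $\lambda$, condition (12) is equivalent to lower semicontinuity at $\lambda$.*

*Proof* Apply Theorem 4.3(c) to a coanalytic set $C$ that is not Borel. The set $\theta^{-1}(C)$ is not Borel, because its intersection with the constant parameters is $C$. For an arbitrary function $\rho$, the set of parameters satisfying (12) is
$$\bigcap_{k\ge1}\{\lambda:\rho<1/k\text{ on some neighborhood of }(\lambda,0)\}.$$
This is a countable intersection of open sets, and hence Borel. □

## 6 Concluding Remarks

Equimeasurability supplies compactness, but it does not guarantee semicontinuity of efficient solutions at any parameter. This holds for polynomial problems with two objectives and, when $q<\infty$, for linear problems with three. In the polynomial examples, the controls can oscillate at arbitrarily high frequency with small amplitude, and efficiency then depends on exact resonance. This is why they behave differently from finite-dimensional polynomial programs. Theorem 4.3 further shows that even a constant Pareto front places no additional restriction on the set of constant parameters at which lower semicontinuity holds.

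We have not determined whether the endpoint constraint can be removed from Theorem 4.3(d), nor which sets occur as sets of upper semicontinuity.
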